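\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\maP}{\mathcal{P}}
\newcommand{\maQ}{\mathcal{Q}}
\newcommand{\maE}{\mathcal{E}}
\newcommand{\maG}{\mathcal{G}}
\newcommand{\maH}{\mathcal{H}}
\newcommand{\maT}{\mathcal{T}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\tp}{\tilde\pi}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi }
\DeclareMathOperator{\tr}{tr}

\title{Sample Complexity of Correlation Detection\\ via Tempered Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

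\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Huang and Yang on the sharp sample size for detecting
correlation between two \ER graphs from induced subgraphs. One non-asymptotic inequality yields
the lower bound for both weak and strong signals. To prove it, we raise the edge likelihood
ratios to fractional powers chosen according to the cycle lengths of a permutation, which reduces
the truncated second moment to a $2\times2$ determinant. No subgraph enumeration or correlation
inequality is needed. A single scan statistic gives the matching upper bound.
\end{abstract}

\tableofcontents

\section{Introduction}

Graph alignment asks for a hidden correspondence between the vertices of two related networks.
Before looking for one, it is natural to test whether the networks are related at all. A standard
setting for both questions is the following model, which goes back to~\cite{PG11}.

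\begin{definition}[Correlated \ER graph]
Let $0<p\le\frac12$ and $0<\rho<1$. Let $P$ be the law of two $\mathrm{Bern}(p)$ variables with
correlation $\rho$. Draw a uniform permutation $\pi$ of $[n]$. Two graphs
$\mathbf G_1,\mathbf G_2$ on $[n]$ have law $\maG(n,p,\rho)$ if, given $\pi$, the pairs of edge
indicators $(\mathbf G_1(uv),\mathbf G_2(\pi(u)\pi(v)))$, $u<v$, are independent with law $P$.
\end{definition}

As in~\cite{BCL19,WXY23}, the hypotheses are:
\begin{itemize}
\item $\maH_0$: the graphs $\mathbf G_1,\mathbf G_2$ are independent, each with the \ER law
$\maG(n,p)$;
\item $\maH_1$: the pair $(\mathbf G_1,\mathbf G_2)$ has law $\maG(n,p,\rho)$.
\end{itemize}

\subsection{Graph sampling}

In the model of Huang and Yang~\cite{HY26}, a uniform set of $s\le n$ vertices is drawn
independently from each graph, and only the two induced subgraphs $G_1,G_2$ are observed. Write
$\maQ$ and $\maP$ for their joint laws under $\maH_0$ and $\maH_1$. Both hypotheses are invariant
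under separate relabelings of the two graphs, so we may take both sampled sets to be $[s]$. The
smallest sum of the two error probabilities of a test is $1-\TV(\maP,\maQ)$. Since vertices can
always be discarded, $\TV(\maP,\maQ)$ is nondecreasing in $s$.

\subsection{Main results}

Let $Q=\mathrm{Bern}(p)^{\otimes2}$. The likelihood ratio of one pair of edges is
\begin{equation}\label{eq:ell}
\ell(x,y)\triangleq\frac{P(x,y)}{Q(x,y)}=1+\rho\,\frac{(x-p)(y-p)}{p(1-p)},
\qquad x,y\in\{0,1\}.
\end{equation}
Put $\gamma\triangleq\rho(1-p)/p$ and $I\triangleq\E_P[\log\ell]$.

The threshold is expressed through the densest subgraph function $\varrho$. For fixed
$\lambda>0$ and $H\sim\maG(N,\lambda/N)$, Anantharam and Salez~\cite{AS16} proved that
\begin{equation}\label{eq:varrho}
\max_{U\ne\emptyset}\frac{|E(H[U])|}{|U|}\longrightarrow\varrho(\lambda)
\quad\text{in probability as }N\to\infty
\end{equation}
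for a constant $\varrho(\lambda)$. Moreover, $\varrho$ restricts to a strictly increasing
bijection of $[1,\infty)$; see \cite[Propositions 2.1 and 2.3]{DD23} and the discussion there.
Define
\[
C_\varrho(b)\triangleq\begin{cases}2,&b\le0,\\ b\varrho^{-1}(1/b),&0<b<1,\end{cases}
\qquad
\mathcal R\triangleq\{b\le0,\ a-b<\tfrac12\}\cup\{0<b\le a,\ 2a-b<1\}.
\]

\begin{theorem}[{\cite[Theorem 1]{HY26}}]\label{thm:main}
Let $p=n^{-a+o(1)}$ and $\gamma=n^{b+o(1)}$, where $(a,b)\in\mathcal R$ is fixed. For each
constant $\delta>0$, as $n\to\infty$,
\[
\TV(\maP,\maQ)=
\begin{cases}
1-o(1)&\text{if }s^2\ge(C_\varrho(b)+\delta)\,n\log n/I,\\
o(1)&\text{if }s^2\le(C_\varrho(b)-\delta)\,n\log n/I.
\end{cases}
\]
\end{theorem}

Our contribution is a simpler proof of this theorem on all of $\mathcal R$. Apart from textbook
facts, it uses only the two properties of $\varrho$ above, which are already needed to define
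$C_\varrho$.

The proof has three steps. Section~\ref{sec:density} shows that $C_\varrho(b)$ marks the point
where some correctly matched vertex set first has log-likelihood $\log n$ per vertex.
Section~\ref{sec:lower} shows that detection is impossible below this point, and
Section~\ref{sec:upper} gives a test above it. Only the first step depends on the sign of $b$.

\subsection{Related work}

\emph{The original proof.}
Most of the work in~\cite{HY26} goes into the lower bound, which is split into three cases. When
$b\le0$ and $I=n^{o(1)}$, a bound on the size of the core set of two alignments is enough. When
$b\le0$ and $I$ is polynomially small, the fixed points are isolated, and three further classes
of edge orbits are controlled through factorial moments. When $b>0$, the argument
follows~\cite{DD23}. It conditions on the density, degrees and cycle counts of the intersection
graph, estimates the cost of this conditioning by the FKG inequality, and counts embeddings of
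tree and non-tree components. Proposition~\ref{prop:lower} below replaces all three arguments.

\emph{Information-theoretic results.}
For fully observed graphs, the sharp detection threshold is due to Wu, Xu and Yu~\cite{WXY23} in
the dense regime and to Ding and Du~\cite{DD23} in the polynomially sparse regime. The latter
paper discovered the role of $\varrho$. Later work treats general edge weights~\cite{OPH24},
constant average degree~\cite{Fen25}, and asymmetric or multiple graphs~\cite{AH26}. Sampling in
the Gaussian Wigner model was studied in~\cite{HY25}.

\emph{Sources of the techniques.}
Truncating a second moment by subgraph densities appears in~\cite{AV14,WXY23}. Our truncation
event is, up to its constant, the one used in~\cite{HY26} for $b\le0$, and our test is a variant
of the likelihood scan there. The expression of an orbit as a trace is from~\cite{WXY23}. The
decomposition into paths and cycles and the core set are from~\cite{HSY24,HY25}. The union bound
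showing that dense subgraphs are large is from~\cite{DD23}. The bound
$L\ind_{\{L\le A\}}\le A^{1-t}L^t$ is the usual Chernoff device. Integration over level sets is
the idea behind the Lov\'asz extension~\cite{Lov83} and Charikar's linear program for the densest
subgraph~\cite{Cha00}. What appears to be new here is the use of a separate exponent $t$ for each
vertex cycle, chosen through a determinant.

\subsection{Notation}

Logarithms are natural, with base $\eu$. We write $(n)_k=n(n-1)\cdots(n-k+1)$ and
$b_+=\max\{b,0\}$. The set of unordered pairs in $U$ is $\binom U2$, and injections act on pairs
by $\pi(uv)=\pi(u)\pi(v)$. We also use $\maP$ for the joint law of $(G_1,G_2,\pi)$. Set
$\Gamma\triangleq1+\gamma$, $q_1\triangleq p$ and $q_0\triangleq1-p$. By~\eqref{eq:ell}, the
function $\ell$ is symmetric, takes values in $(0,\Gamma]$, and satisfies
\begin{equation}\label{eq:values}
\ell(1,1)=\Gamma,\qquad \ell(0,1)=1-\rho,\qquad 1\le\ell(0,0)\le1+2p\rho\le2,\qquad
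\sum_y\ell(x,y)q_y=1.
\end{equation}

\section{Information density of the true alignment}\label{sec:density}

We begin with a moment bound for one pair of edges. It follows from a standard comparison of
second derivatives, given in Appendix~\ref{app:moment}.

\begin{lemma}\label{lem:moment}
For every $t>-1$, we have $\E_P[\ell^t]\le1+t(1+t)\Gamma^tI$. In particular,
$\rho^2\le2\Gamma I$.
\end{lemma}

Under the assumptions of Theorem~\ref{thm:main}, we have $\rho=n^{b-a+o(1)}$ and
$\Gamma=n^{b_++o(1)}$. The lemma gives $I\ge n^{-(2a-2b+b_+)+o(1)}$. On $\mathcal R$, both
$2a-2b+b_+$ and $b_+$ are less than one. Thus
\begin{equation}\label{eq:assumption}
\log\Gamma=(b_++o(1))\log n,\qquad b_+<1,\qquad nI/\log n\to\infty.
\end{equation}
By monotonicity in $s$, it suffices to prove the theorem for
$s=\lceil\sqrt{cn\log n/I}\,\rceil$, where $c>0$ is a constant different from $C_\varrho(b)$.
Since $I$ is the mutual information of two bits, $I\le\log2$. Together
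with~\eqref{eq:assumption}, this gives
\begin{equation}\label{eq:s}
s=o(n),\qquad \mu\triangleq s^2/n\to\infty,\qquad \mu I=(c+o(1))\log n.
\end{equation}

Let $\sfS_\pi\triangleq[s]\cap\pi^{-1}([s])$ be the set of sampled vertices whose partners are
also sampled. For $e\in\binom{\sfS_\pi}2$ and $U\subseteq\sfS_\pi$, define
\[
\ell_\pi(e)\triangleq\ell\bigl(G_1(e),G_2(\pi(e))\bigr),\qquad
W_\pi(U)\triangleq\sum_{e\in\binom U2}\log\ell_\pi(e).
\]

\begin{proposition}\label{prop:density}
Assume~\eqref{eq:assumption} and~\eqref{eq:s}. There is a constant $\epsilon>0$ such that the
following holds with $\maP$-probability $1-o(1)$.
\begin{itemize}
\item[(i)] If $c<C_\varrho(b)$, then $W_\pi(U)\le(1-\epsilon)|U|\log n$ for all
$U\subseteq\sfS_\pi$.
\item[(ii)] If $c>C_\varrho(b)$, then $W_\pi(U)\ge(1+\epsilon)|U|\log n$ for some
$U\subseteq\sfS_\pi$ with $|U|\ge\mu/\log n$.
\end{itemize}
\end{proposition}

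\begin{proof}
The size $r=|\sfS_\pi|$ is hypergeometric with mean $\mu$ and variance at most $\mu$. Hence
$|r-\mu|\le\mu^{2/3}$ with probability $1-o(1)$. Condition on any such $\pi$; the estimates below
are uniform in this choice. Then $rI=(c+o(1))\log n$, and the $\ell_\pi(e)$ are independent copies
of $\ell$ under $P$.

\emph{Weak signal: $b\le0$.}
Let $B=1+\log\Gamma=o(\log n)$. If $c<2$, choose $\epsilon>0$ with
$(1+\epsilon)c/2<1-2\epsilon$. For $|U|=k\ge1$, define $t>0$ by $\eu^{tB}=(1+\epsilon)r/k$. Since
$(1+t)\Gamma^t\le\eu^{tB}$, Markov's inequality and Lemma~\ref{lem:moment} give, for large $n$,
\begin{align*}
\mathbb P\bigl[W_\pi(U)>(1-\epsilon)k\log n\bigr]
&\le\exp\Bigl(tk\Bigl[(1+\epsilon)\frac{rI}2-(1-\epsilon)\log n\Bigr]\Bigr)\\
&\le\eu^{-\epsilon tk\log n}=\Bigl(\frac{k}{(1+\epsilon)r}\Bigr)^{wk},
\end{align*}
where $w=\epsilon(\log n)/B\to\infty$. There are at most $(\eu r/k)^k$ sets of size $k$. Once
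$w\ge1$, the probability that (i) fails is therefore at most
$\sum_{k\ge1}(\eu(1+\epsilon)^{-w})^k=o(1)$.

If $c>2$, choose $\epsilon\in(0,1)$ with $(1-\epsilon)c/2>1+2\epsilon$, and take $t=-\epsilon/B$.
Then $(1+t)\Gamma^t\ge(1+t)(1+t\log\Gamma)\ge1-\epsilon$. The same two inequalities give
\begin{align*}
\mathbb P\bigl[W_\pi(\sfS_\pi)<(1+\epsilon)r\log n\bigr]
&\le\exp\Bigl(tr\Bigl[(1-\epsilon)\frac{(r-1)I}2-(1+\epsilon)\log n\Bigr]\Bigr)\\
&\le\eu^{-\epsilon^2r(\log n)/B}=o(1).
\end{align*}
Thus (ii) holds with $U=\sfS_\pi$.

\emph{Strong signal: $b>0$.}
Let $H$ be the graph on $\sfS_\pi$ whose edges satisfy $G_1(e)=G_2(\pi(e))=1$. It has law
$\maG(r,p_{11})$, where $p_{11}=P(1,1)=p(p+\rho-p\rho)\ge p\rho$. Write
\[
\log\ell_\pi(e)=\ind_{\{e\in E(H)\}}\log\Gamma+\xi_e.
\]
By~\eqref{eq:values}, $\xi_e\le2p_{11}$. The negative part of $\xi_e$ has mean
$2p(1-p)(1-\rho)\log\frac1{1-\rho}\le2p\rho$, so $\E|\xi_e|\le4p_{11}$. It follows that
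$I=p_{11}(\log\Gamma+O(1))$, and hence $rp_{11}\to c/b$. Since $\varrho^{-1}(1/b)>1$, we can fix
$\lambda>1$ strictly between $c/b$ and $\varrho^{-1}(1/b)$. Then fix $\tau$ strictly between
$\varrho(\lambda)$ and $1/b$.

If $c<C_\varrho(b)$, then $b\tau<1$, and $p_{11}\le\lambda/r$ for large $n$.
By~\eqref{eq:varrho} and monotonicity, with probability $1-o(1)$ every $U$ spans at most
$\tau|U|$ edges of $H$. This gives (i), because then
\[
W_\pi(U)\le|U|(\tau\log\Gamma+rp_{11})=(b\tau+o(1))|U|\log n.
\]

If $c>C_\varrho(b)$, then $\tau>1/b>1$, and $p_{11}\ge\lambda/r$ for large $n$. With probability
$1-o(1)$, some nonempty $U$ spans at least $\tau|U|$ edges. The expected number of such sets of
size $k$ is at most
\[
\Bigl(\frac{\eu r}k\Bigr)^k\Bigl(\frac{\eu kp_{11}}{2\tau}\Bigr)^{\tau k}
\le\bigl(A(k/r)^{\tau-1}\bigr)^k
\]
for a constant $A$, by the binomial Chernoff bound. The sum over $1\le k\le r/\sqrt{\log n}$ is
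$o(1)$, so we may assume $|U|\ge r/\sqrt{\log n}\ge\mu/\log n$. The sum of $|\xi_e|$ over
$\binom{\sfS_\pi}2$ has mean $O(r)$, so with probability $1-o(1)$ it is at most
$r(\log n)^{1/4}=o(|U|\log n)$. Hence $W_\pi(U)\ge(b\tau-o(1))|U|\log n$, which gives (ii).
\end{proof}

\section{Information-theoretic lower bounds}\label{sec:lower}

Given $\pi$, the likelihood ratio of the observations with respect to $\maQ$ is
$L_\pi\triangleq\prod_{e\in\binom{\sfS_\pi}2}\ell_\pi(e)$. For a parameter $\Lambda\ge2\Gamma$,
let
\[
\maE_\pi\triangleq\bigl\{W_\pi(U)\le|U|\log\Lambda\text{ for all }U\subseteq\sfS_\pi\bigr\},
\qquad M\triangleq1+2\Lambda I.
\]
The main result of this section involves no asymptotic assumption.

\begin{proposition}\label{prop:lower}
For all $s\le n$, $0<p\le\frac12$, $0<\rho<1$ and $\Lambda\ge2\Gamma$,
\[
\TV(\maP,\maQ)^2\le2\maP(\maE_\pi^c)+20M(s/n)^2.
\]
\end{proposition}

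\subsection{Tempered likelihood ratios on the core set}

On $\maE_\pi$, we may lower the exponents in $L_\pi$ at a price paid vertex by vertex. Let
$K\subseteq\sfS_\pi$, assign a number $t_u\in[0,1]$ to each $u\in K$, and put
$t_{uv}=\max\{t_u,t_v\}$. The level set $U_z=\{u\in K:t_u\le z\}$ contains the pair $e$ exactly
when $z\ge t_e$. On $\maE_\pi$, therefore,
\[
\sum_{e\in\binom K2}(1-t_e)\log\ell_\pi(e)=\int_0^1W_\pi(U_z)\,dz
\le\log\Lambda\int_0^1|U_z|\,dz=\log\Lambda\sum_{u\in K}(1-t_u).
\]
Setting $t_e=1$ for all other pairs, we obtain
\begin{equation}\label{eq:temper}
L_\pi\ind_{\maE_\pi}\le\prod_{u\in K}\Lambda^{1-t_u}
\prod_{e\in\binom{\sfS_\pi}2}\ell_\pi(e)^{t_e}.
\end{equation}
The right-hand side is a product with no indicator, so it can be integrated with transfer
matrices. For $t\in[0,1]$, define
\[
T_t\triangleq\bigl(\ell(x,y)^tq_y\bigr)_{x,y\in\{0,1\}},\qquad d(t)\triangleq\det(T_tT_1).
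\]
The following facts about these $2\times2$ matrices are checked in Appendix~\ref{app:trace}.

\begin{lemma}\label{lem:trace}
The function $d$ is continuous, and $d(0)=0$. For $t\in[0,1]$ and integers $j\ge1$,
\[
0\le d(t)\le\min\{1,\,2I(2\Gamma)^t\},\qquad \tr\bigl[(T_tT_1)^j\bigr]\le1+d(t)^j.
\]
\end{lemma}

Fix permutations $\pi,\tp$ of $[n]$, and let $\theta=\tp^{-1}\circ\pi$. Their \emph{core set} $K$
is the union of the cycles of $\theta$ that lie inside $\sfS_\pi$. Fixed points count as cycles.

\begin{lemma}\label{lem:pair}
If the core set has $k$ vertices and consists of $\nu$ cycles, then
\[
\E_\maQ\bigl[L_\pi\ind_{\maE_\pi}L_{\tp}\bigr]\le\bigl(\sqrt{2\eu}\,M\bigr)^k\,k^\nu,
\]
where the right-hand side is read as $1$ when $k=0$.
\end{lemma}

\begin{proof}
\emph{Paths and cycles.}
Under $\maQ$, the edge indicators of $G_1$ and $G_2$ are independent. View each factor of $L_\pi$
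or $L_{\tp}$ as a link between the two indicators it involves. Each indicator has at most one link
of each kind, so the components are paths and alternating cycles, where a double link counts as a
cycle.

A $\pi$-link followed by a $\tp$-link leads from $G_1(e)$ to $G_1(\theta(e))$. Thus $G_1(e)$ can
lie on a cycle only if $\theta^i(e)\subseteq\sfS_\pi$ for all $i$, that is, only if
$e\subseteq K$. Conversely, if $e\subseteq K$, both links are present, since $\theta(e)$ and
$\tp(\theta(e))=\pi(e)$ lie in $[s]$. The cycles of links therefore correspond to the orbits of
$\theta$ on $\binom K2$. Each path has expectation one, as we see by repeatedly integrating out an
endpoint using~\eqref{eq:values}. This settles the case $k=0$, so assume $k\ge1$.

\emph{Choice of exponents.}
Consider a vertex cycle of $\theta$ in $K$, of length $m$. We give all its vertices the same
exponent $t$. If $d(1)^m\le1/k$, take $t=1$. Otherwise, use continuity to choose $t\in(0,1)$ with
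$d(t)^m=1/k$. In the second case, Lemma~\ref{lem:trace} and $\Lambda\ge2\Gamma$ give
\[
\Lambda^{(1-t)m}=k\bigl(\Lambda^{1-t}d(t)\bigr)^m\le k(2\Lambda I)^m.
\]
In both cases, then,
\begin{equation}\label{eq:choice}
d(t)^m\le1/k\qquad\text{and}\qquad\Lambda^{(1-t)m}\le kM^m.
\end{equation}
Multiplying the second inequality over the vertex cycles bounds the first product
in~\eqref{eq:temper} by $k^\nu M^k$.

\emph{Integration.}
Multiply~\eqref{eq:temper} by $L_{\tp}$ and take expectations. The paths are unchanged and
contribute one. On an orbit $O\subseteq\binom K2$ of length $j$, the exponent $t_e$ has a constant
value $t$. With $x_{j+1}=x_1$, this orbit contributes
\[
\sum_{x,y\in\{0,1\}^j}\ \prod_{i=1}^j\ell(x_i,y_i)^tq_{y_i}\,\ell(y_i,x_{i+1})q_{x_{i+1}}
=\tr\bigl[(T_tT_1)^j\bigr]\le1+d(t)^j.
\]
Take $uv\in O$, labeled so that $t=t_u$. The map $\theta^j$ either fixes both $u$ and $v$ or swaps
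them. If it fixes them, then $j$ is at least the length of the cycle of $u$, so the contribution
is at most $1+1/k$ by~\eqref{eq:choice}. If it swaps them, then $u$ and $v$ are antipodal on a
cycle of even length. There are at most $k/2$ such pairs, and each of their orbits contributes at
most $2$. The product over all orbits is thus at most
$(1+1/k)^{\binom k2}2^{k/2}\le(2\eu)^{k/2}$.
\end{proof}

\subsection{Lower bound via the truncated second moment}

The factor $k$ per cycle in Lemma~\ref{lem:pair} costs only a constant per vertex on average. If
$\nu(\sigma)$ counts the cycles of a permutation $\sigma$ of $k\ge1$ points, the classical
identity $\sum_\sigma x^{\nu(\sigma)}=x(x+1)\cdots(x+k-1)$ gives
\begin{equation}\label{eq:cycles}
\sum_\sigma k^{\nu(\sigma)}=k!\binom{2k-1}k\le4^kk!.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $L'=\frac1{n!}\sum_\pi L_\pi\ind_{\maE_\pi}$. Then $L'\le d\maP/d\maQ$ and
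$\E_\maQ L'=1-\maP(\maE_\pi^c)$. Since $\TV(\maP,\maQ)=\E_\maQ(1-d\maP/d\maQ)_+\le\E_\maQ|1-L'|$,
the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:tv}
\TV(\maP,\maQ)^2\le\E_\maQ[(1-L')^2]=2\maP(\maE_\pi^c)+\E_\maQ[(L')^2]-1.
\end{equation}

Let $\pi,\tp$ be independent and uniform, so that $\theta$ is uniform and independent of $\pi$.
Fix a set $K\subseteq[s]$ of size $k$ and a permutation $\sigma$ of $K$. For $K$ to be the core
set we need $\pi(K)\subseteq[s]$, which has probability $(s)_k/(n)_k$. Independently,
$\theta|_K=\sigma$ has probability $1/(n)_k$. Dropping the indicator of $\maE_{\tp}$ and using
Lemma~\ref{lem:pair} and~\eqref{eq:cycles}, we get
\[
\E_\maQ[(L')^2]\le1+\sum_{k=1}^s\binom sk\frac{(s)_k}{(n)_k^2}\,4^kk!\,
\bigl(\sqrt{2\eu}\,M\bigr)^k\le1+\sum_{k\ge1}\zeta^k,\qquad\zeta\triangleq10M(s/n)^2.
\]
Here we used $(s)_k/(n)_k\le(s/n)^k$ and $4\sqrt{2\eu}<10$. If $\zeta\le1/2$, the last sum is at
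most $2\zeta$, and~\eqref{eq:tv} gives the claim. If $\zeta>1/2$, the claim follows from
$\TV(\maP,\maQ)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
Let $c<C_\varrho(b)$ in~\eqref{eq:s}. Take $\epsilon$ from Proposition~\ref{prop:density}(i), and
decrease it if necessary so that $\epsilon<1-b_+$. Put $\Lambda=n^{1-\epsilon}$. Then
$\Lambda\ge2\Gamma$ for large $n$, and $\maP(\maE_\pi^c)=o(1)$. By~\eqref{eq:s},
\[
M(s/n)^2=(s/n)^2+2n^{-\epsilon}\mu I=o(1).
\]
Proposition~\ref{prop:lower} now gives $\TV(\maP,\maQ)=o(1)$.
\end{proof}

\section{Information-theoretic upper bounds}\label{sec:upper}

The test searches for the set found in Proposition~\ref{prop:density}(ii). For $U\subseteq[s]$ and
an injection $\phi:U\to[s]$, define
\[
L_\phi\triangleq\prod_{e\in\binom U2}\ell\bigl(G_1(e),G_2(\phi(e))\bigr),\qquad
\maT\triangleq\max_{|U|\ge\mu/\log n}\ \max_{\phi}\ \frac{\log L_\phi}{|U|}.
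\]

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
Let $c>C_\varrho(b)$ in~\eqref{eq:s}, and take $\epsilon$ and $U$ from
Proposition~\ref{prop:density}(ii). The choice $\phi=\pi|_U$ shows that
$\maP(\maT\ge(1+\epsilon)\log n)=1-o(1)$.

Under $\maQ$, each $L_\phi$ has mean one. For $k\ge\mu/\log n$, the number of pairs $(U,\phi)$
with $|U|=k$ is $\binom sk(s)_k\le(\eu s^2/k)^k\le(\eu n\log n)^k$. Markov's inequality and a
union bound give
\[
\maQ\bigl(\maT\ge(1+\epsilon)\log n\bigr)\le\sum_{k\ge1}(\eu n^{-\epsilon}\log n)^k=o(1).
\]
Hence $\TV(\maP,\maQ)=1-o(1)$.
\end{proof}

\section{Discussion}

\emph{One mechanism for both regimes.}
Detection is decided by whether the largest value of $W_\pi(U)/|U|$ lies above or below $\log n$.
The two forms of $C_\varrho(b)$ come only from evaluating this maximum. For $b\le0$, the whole
overlap is asymptotically optimal. For $b>0$, each common edge contributes about $b\log n$, and
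the densest subgraph of the intersection graph takes over.

\emph{The role of the exponents.}
With $t=1$, an orbit of length $j$ keeps its untruncated value $1+\rho^{2j}$. With $t=0$, it
contributes one, but each vertex costs $\Lambda$. The choice~\eqref{eq:choice} lowers $t$ just
far enough to make the orbits harmless. It applies to all cycle lengths at once, so fixed points
and short cycles need no separate treatment.

\emph{Scope of the argument.}
The condition $(a,b)\in\mathcal R$ enters only through~\eqref{eq:assumption}. The conclusion of
Theorem~\ref{thm:main} therefore holds for every parameter sequence
satisfying~\eqref{eq:assumption}, even if $\log p/\log n$ has no limit. On the other hand, the
bound in Proposition~\ref{prop:lower} can tend to zero only if $s=o(n)$. This is always the case
at the threshold in Theorem~\ref{thm:main}, but it means that we do not reprove the
full-observation thresholds of~\cite{WXY23,DD23}.

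\appendix

\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

For $0<x\le\Gamma$, let
\[
g(x)=t(1+t)\Gamma^t(x\log x-x+1)-\bigl(x^{1+t}-1-(1+t)(x-1)\bigr).
\]
Then $g(1)=g'(1)=0$. Also $g''(x)=t(1+t)(\Gamma^t-x^t)/x\ge0$, because $t(\Gamma^t-x^t)\ge0$ for
either sign of $t$. Hence $g\ge0$ on $(0,\Gamma]$. Since $\E_Q[\ell]=1$,
$\E_Q[\ell\log\ell]=I$ and $\E_Q[\ell^{1+t}]=\E_P[\ell^t]$, the inequality $\E_Q[g(\ell)]\ge0$ is
the first claim. The second is the case $t=1$, since $\E_Q[\ell^2]=1+\rho^2$ by~\eqref{eq:ell}.
\qed

\subsection{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

Let $\alpha=\ell(0,0)\ell(1,1)\in[\Gamma,2\Gamma]$ and $\beta=(1-\rho)^2\in(0,1)$. Then
$\det T_t=p(1-p)(\alpha^t-\beta^t)$, and~\eqref{eq:ell} gives
$\det T_1=p(1-p)(\alpha-\beta)=\rho$. Thus $d(t)=\rho p(1-p)(\alpha^t-\beta^t)$ is continuous,
nonnegative and zero at $t=0$. Since $\beta^{t-1}\ge\alpha^{t-1}$, we have
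$\alpha^t-\beta^t\le\alpha^{t-1}(\alpha-\beta)$, and so
\[
d(t)\le\rho^2\alpha^{t-1}\le\min\Bigl\{1,\frac{\rho^2}{\Gamma}(2\Gamma)^t\Bigr\}
\le\min\{1,2I(2\Gamma)^t\}
\]
by Lemma~\ref{lem:moment}.

By~\eqref{eq:values} and concavity of $x\mapsto x^t$, the matrices $T_t$ and $T_1$ are
nonnegative with row sums at most one. The same is then true of $R=(T_tT_1)^j$. Therefore
\[
1+\det R-\tr R=(1-R_{00})(1-R_{11})-R_{01}R_{10}\ge0.
\]
As $\det R=d(t)^j$, this is the trace bound. \qed

\end{document}
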